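\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\reps}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\coeff}{coeff}
\DeclareMathOperator{\conv}{conv}

\title{Differentiating Parametric Markov Chains:\\ Polynomial Constructions and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability probabilities in a parametric Markov chain (pMC) are rational functions of the parameters. Engelen, P\'erez, and Rao proposed a quasi-polynomial construction that represents their partial derivatives by another pMC, and asked whether polynomial size is possible. We show that, for simple pMCs, quadratic size suffices if the derivative is multiplied by an explicit positive weight. When states only toss parameters or have constant probabilities, the weight for a parameter $x$ is $x(1-x)$. This gives a quadratic-size reduction, on the same parameters, from monotonicity of simple pMCs to the never-worse relation. For arbitrary pMCs, we represent the numerator of the derivative in polynomial size. Without a weight, the answer to the question is negative, and the earlier statement needs a correction: a simple pMC $\M$ with $m$ parameters has an exact derivative pMC if and only if the derivative is bounded. In that case size $|\M|^{O(m)}$ suffices, while size $\Omega(|\M|^{m-1})$ can be necessary for each fixed $m\ge2$.

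\medskip\noindent
\textbf{\textit{Keywords---}} Markov chains, Parameters, Monotonicity, Derivatives.
\end{abstract}

\section{Introduction}

When the probabilities of a Markov chain are uncertain, one can replace them by polynomials in a few unknowns. The result is a parametric Markov chain, or pMC~\cite{daws}. The probability of reaching the target from a state $i$ then becomes a rational function $g_i$, the value function of $i$.

Two properties of these functions are used to simplify the analysis of a pMC. \emph{Monotonicity}~\cite{spel} asks whether increasing a parameter can never decrease $g_i$. The \emph{never-worse relation} (NWR)~\cite{leroux,epr23} asks whether one value function dominates another. There is a direct reduction from the NWR to monotonicity~\cite{spel}. Both problems are coETR-complete~\cite{spel,epr23}, so a polynomial-time reduction in the other direction exists too. However, completeness does not provide one that keeps the parameters or relates the two chains valuation by valuation.

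Such a reduction comes from representing derivatives by chains. Heck et al.~\cite{heck} represent $\partial g_i/\partial x_k$ by a weighted automaton, whose weights need not be probabilities. The closest work to ours is that of Engelen, P\'erez, and Rao. They state~\cite[Theorem 10]{epr} that every pMC $\M$ with $n$ states and labels of degree at most $d$ has a simple pMC $\M'$ of size $|\M|^{O(\log(nd))}$ with
\begin{equation}\label{eq:exact}
 \frac{\partial g_i}{\partial x_k}=\beta+Ng'_1
\end{equation}
for constants $\beta$ and $N>0$. Here, simple means that the admissible valuations form the open unit cube. They leave open whether polynomial size can be achieved, and name cycles as the obstacle to a direct construction.

That statement needs a correction. The right-hand side of~\eqref{eq:exact} is bounded, while the left-hand side need not be (Example~\ref{ex:race}). The argument in~\cite{epr} turns \emph{polynomials} into pMCs, so what it yields is a quasi-polynomial chain for the numerator of the derivative. This still determines the sign, which is all that monotonicity requires. There are thus two questions: how small $\M'$ can be if the derivative may be multiplied by a positive weight, and how small it can be if~\eqref{eq:exact} must hold exactly.

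\paragraph{Contributions.}
We address both questions. Call a simple pMC a \emph{coin pMC} if each state has either constant probabilities or two transitions labeled $x_j$ and $1-x_j$.
\begin{itemize}
\item For every simple pMC, cyclic or not, we construct a weighted derivative pMC of size $O(|\M|^2)$ (Theorem~\ref{thm:main}). For coin pMCs the weight is $x_k(1-x_k)$, and with two or more parameters no smaller polynomial weight works for all of them. Monotonicity of simple pMCs therefore reduces to the NWR in quadratic size, on the same parameters.
\item For arbitrary pMCs, we construct a chain for the numerator of the derivative in polynomial time (Theorem~\ref{thm:general}). For simple pMCs that make uniform progress towards termination, such as acyclic ones, we obtain~\eqref{eq:exact} with linearly many transitions (Theorem~\ref{thm:linear}).
\item For simple pMCs with $m$ parameters, \eqref{eq:exact} is achievable precisely when the derivative is bounded, and then with size $|\M|^{O(m)}$ (Theorem~\ref{thm:exact}). The exponent must grow linearly with $m$, and for unrestricted $m$ the size can be $2^{\Omega(|\M|/\log|\M|)}$ (Theorem~\ref{thm:lower}).
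\item If both chains must be coin pMCs, the same criterion and upper bound hold (Theorem~\ref{thm:coin}). A bound polynomial in $|\M|$ for all $m$ would collapse the polynomial hierarchy (Theorem~\ref{thm:hard}).
\end{itemize}

The quadratic construction uses no arithmetic circuits. It is related to the log-derivative method for sampling gradients~\cite{williams}, recently applied to pMCs by Gall, Hasuo, and Seiller~\cite{gall}. That method accumulates one term per step of a run, which takes unbounded memory. We use the classical last-exit decomposition to keep only the \emph{last} departure from each state, so that one bit of memory per transition is enough. Numerical bounds on the relative sensitivity of Markov chains go back at least to~\cite{ocinneide}; see also~\cite{thiede}. Other borrowed techniques are credited where they are used.

\section{Preliminaries}
Our notation mostly follows~\cite{epr}. The parameters are $\vec x=(x_1,\dots,x_m)$ with $m\geq1$. We write $\partial_k$ for $\partial/\partial x_k$ and $C$ for the open cube $(0,1)^m$. Logarithms are binary.

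\subsection{Polynomials and branching programs}
For $f\in\Q[\vec x]$, let $\supp f$ be the set of exponent vectors of its monomials, $\deg f$ its total degree, and $|f|_1$ the sum of the absolute values of its coefficients. Let $\coeff f$ be the largest absolute value of a numerator or denominator of a coefficient in lowest terms.

An \emph{algebraic branching program} (ABP) is a directed acyclic graph with a source, a sink, and a polynomial $\ell(e)$ on each edge $e$. A vertex $u$ computes the sum $\sem u$, over all paths from $u$ to the sink, of the product of the labels on the path. The ABP computes the polynomial of its source.

\begin{theorem}[From~\cite{mv}]\label{thm:mv}
In time polynomial in $r$, one can construct an ABP for the determinant of a generic $r\times r$ matrix in which each label is a matrix entry or $\pm1$.
\end{theorem}

We also need quantifier elimination over the reals with one free variable.

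\begin{theorem}[From~{\cite[Theorem 14.16]{bpr}}]\label{thm:qe}
Let $\Phi(\vec x,y)$ be a conjunction of sign conditions on $r$ integer polynomials of degree at most $\delta\geq2$ and coefficient bitsize at most $\tau$. In time $\tau^{O(1)}(r\delta)^{O(m)}$, one can compute a quantifier-free formula in $y$ equivalent to $\exists\vec x\,\Phi$. Its polynomials have degree $\delta^{O(m)}$ and integer coefficients of bitsize $\tau\delta^{O(m)}$.
\end{theorem}

\subsection{Parametric Markov chains}
A \emph{pMC} $\M$ has \emph{inner} states $1,\dots,n$, two absorbing \emph{terminal} states $\top$ and $\bot$, and a label $p_{st}\in\Q[\vec x]$ for each pair of states. Pairs with a nonzero label are \emph{transitions}. A valuation $\vec v\in\mathbb R^m$ is \emph{graph preserving} if it makes the label of every transition positive and the labels leaving each state sum to $1$. We always assume that such a valuation exists and that every state has a path to a terminal. The pMC is \emph{acyclic} if there is no cycle through inner states.

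A pMC is \emph{simple} if its set of graph-preserving valuations is $C$. In a simple pMC, every parameter occurs in some label, and $\sum_tp_{st}=1$ is a polynomial identity. A nonconstant label $p$ satisfies $0<p<1$ on $C$, because its source has another outgoing transition.

A state \emph{tosses} $x_j$ if it has exactly two outgoing transitions, labeled $x_j$ (heads) and $1-x_j$ (tails). A \emph{coin pMC} is a simple pMC in which every state tosses a parameter or has only constant labels. If all valuations in $C$ are graph preserving for a pMC, we can make it simple by adding, for each $j$, an unreachable state that tosses $x_j$ to choose a terminal. We do this tacitly in all constructions. Likewise, we keep parallel transitions apart by inserting intermediate states.

\paragraph{Size of a pMC.}
Put $\reps f=|\supp f|(1+\deg f)(1+\log\coeff f)$, with $\reps0=0$, and $|\M|=m+\sum_{s,t}\reps{p_{st}}$. This is the measure of~\cite{epr}, with binary coefficients and unary exponents, adjusted so that every parameter and every nonzero label contributes to the size.

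\section{Value functions and their derivatives}
Fix a pMC $\M$, an inner state $i$, and a parameter $x_k$. Let $A=(p_{st})_{1\le s,t\le n}$ and $\vec p_\top=(p_{s\top})_{1\le s\le n}$. The \emph{value functions} are $g_\top=1$, $g_\bot=0$, and the solution $\vec g\in\Q(\vec x)^n$ of $(I-A)\vec g=\vec p_\top$. At a graph-preserving valuation, a run almost surely ends in a terminal, and $g_s$ is the probability that a run from $s$ ends in $\top$.

Write $D=\det(I-A)$. At graph-preserving valuations, the matrix-tree theorem~\cite{chaiken} gives
\begin{equation}\label{eq:forest}
 D=\sum_\sigma\prod_{s=1}^np_{s\sigma(s)},
\end{equation}
where $\sigma$ ranges over the cycle-free choices of one successor for each inner state. Hence $0<D\le1$ at these valuations.

Differentiating the system for $\vec g$ gives, as in~\cite{heck},
\begin{equation}\label{eq:der}
 (I-A)\,\partial_k\vec g=\vec r,\qquad\text{where } r_s=\sum_t(\partial_kp_{st})\,g_t .
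\end{equation}
The two systems can be written together as
\begin{equation}\label{eq:block}
 \begin{bmatrix}I-A&-\partial_kA\\0&I-A\end{bmatrix}
 \begin{bmatrix}\partial_k\vec g\\ \vec g\end{bmatrix}
 =\begin{bmatrix}\partial_k\vec p_\top\\ \vec p_\top\end{bmatrix}.
\end{equation}
By Cramer's rule, the \emph{numerator} $R=D^2\,\partial_kg_i$ is a polynomial. It is the determinant of the matrix in~\eqref{eq:block} with column $i$ replaced by the right-hand side. Expanding determinants shows that $D^2$ and $R$ have degree at most $2|\M|$, and that their coefficients can be written over a common denominator using integers of bitsize $|\M|^{O(1)}$.

\subsection{Derivative chains}
Let $w\in\Q[\vec x]$. A \emph{$w$-derivative pMC} for $(\M,i,k)$ is a simple pMC $\M'$ over $\vec x$, with value functions $\vec g'$, such that
\[
 w\,\partial_kg_i=\beta+Ng'_1\qquad\text{for some }\beta\in\Q,\ N\in\mathbb N_{>0}.
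\]
We call $w$ the \emph{weight}. If $w=1$, then $\M'$ is an \emph{exact} derivative pMC.

\begin{example}\label{ex:race}
From state $1$, choose fairly between tossing $x$ and tossing $y$. Heads leads to $\top$ in the first case and to $\bot$ in the second. Tails leads back to $1$. This coin pMC has $g_1=x/(x+y)$. The derivative $\partial g_1/\partial x=y/(x+y)^2$ equals $1/(4x)$ when $x=y$, so it is unbounded on $C$. Since $0\le g'_1\le 1$ on $C$ for every simple $\M'$, there is no exact derivative pMC.
\end{example}

\subsection{From monotonicity to the never-worse relation}
A simple pMC is \emph{monotonically increasing} from $i$ in $x_k$ if $g_i$ is nondecreasing in $x_k$ on $C$ whenever the other parameters are fixed. A state $t$ is \emph{never worse} than $s$, written $s\trianglelefteq t$, if $g_s\le g_t$ at all graph-preserving valuations.

Define the \emph{bias} of a state $s$ as $b_s=2g_s-1$. Biases satisfy $b_\top=1$, $b_\bot=-1$, and $b_s=\sum_tp_{st}b_t$. We add to each chain we construct a \emph{neutral} state $\circ$, which moves to each terminal with probability $\frac12$ and so has bias $0$. The following is the weighted form of~\cite[Theorem 4]{epr}.

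\begin{lemma}\label{lem:reduction}
Let $\M$ and $\M'$ be simple. Suppose that $w\,\partial_kg_i=K(2g'_1-1)$, where $K>0$ and $w>0$ on $C$. Then $\M$ is monotonically increasing from $i$ in $x_k$ if and only if $\circ\trianglelefteq1$ in $\M'$.
\end{lemma}
\begin{proof}
As $C$ is open and convex, monotonicity is equivalent to $\partial_kg_i\geq0$ on $C$. At each point of $C$, the numbers $\partial_kg_i$ and $g'_1-g'_\circ$ have the same sign.
\end{proof}

\section{Constructing derivative chains of polynomial size}
We start with a gadget for linear combinations. Let $p$ be a polynomial with $0<p<1$ on $C$. To \emph{test} $p$ means to continue with probability $p$ and to move to $\circ$ with probability $1-p$. A test multiplies the bias by $p$. A \emph{pair for $f$} consists of two states with biases $f$ and $-f$. The next lemma combines the encoding of monomials by paths from~\cite{chonev} with the use of complementary states from~\cite[Lemma 2]{epr}.

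\begin{lemma}\label{lem:comb}
Suppose that pairs for $f_1,\dots,f_h$ have been constructed. Let $q_1,\dots,q_h\in\Q[\vec x]$, and let $K\geq\sum_j|q_j|_1$ be a positive integer. We can add a pair for $\frac1K\sum_jq_jf_j$ using
$O\bigl(1+\sum_j|\supp q_j|(1+\deg q_j)\bigr)$
transitions. The new states lie on no cycle, and each tosses a parameter or has constant labels.
\end{lemma}
\begin{proof}
The first new state selects a term $c\,\vec x^{\vec\alpha}$ of some $q_j$ with probability $|c|/K$, and moves to $\circ$ with the remaining probability. The factors of $\vec x^{\vec\alpha}$ are then tested one at a time. After the last test, we move to the state of bias $\operatorname{sign}(c)f_j$. The term contributes $c\,\vec x^{\vec\alpha}f_j/K$ to the bias. For the second state, do the same with the polynomials $-q_j$.
\end{proof}

\subsection{Quadratic-size chains via last exits}
Let $E_k$ be the set of transitions whose label contains $x_k$. Let $w_k$ be the product of the \emph{distinct} polynomials that label them. If $\M$ is simple, then $E_k\neq\emptyset$ and $w_k>0$ on $C$. Our main result is the following.

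\begin{theorem}\label{thm:main}
Let $\M$ be a simple pMC. In polynomial time, we can compute a simple pMC $\M'$ of size $O(|\M|^2)$ and a positive integer $K$ of bitsize $O(|\M|)$ such that
\[
 w_k\,\partial_kg_i=K(2g'_1-1).
\]
If $\M$ is a coin pMC in which $c$ states toss $x_k$, then $\M'$ is a coin pMC of size $O(c|\M|)$ and
\[
 x_k(1-x_k)\,\partial_kg_i=2c\,(2g'_1-1).
\]
\end{theorem}

With Lemma~\ref{lem:reduction}, this gives the announced reduction.

\begin{corollary}
There is a polynomial-time many-one reduction from monotonicity of simple pMCs to the NWR problem that has quadratic output size, keeps the set of parameters, and maps coin pMCs to coin pMCs.
\end{corollary}

The proof rests on an identity for ordinary Markov chains. Fix a valuation in $C$ and let $V=(I-A)^{-1}=\sum_{j\ge0}A^j$. Consider a run from $i$, and let $Y$ be the indicator that it ends in $\top$. For a transition $e=(s,t)$ with $s$ inner, let $X_e$ be the indicator that the run visits $s$ and takes $e$ at its last visit to $s$. Put
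\[
 Z_e=\mathbb E\bigl[X_e\,(Y-g_s)\bigr].
\]

\begin{lemma}\label{lem:last}
We have $Z_e=V_{is}\,p_{st}\,(g_t-g_s)$.
\end{lemma}
\begin{proof}
Let $h$ be the probability that a run from $t$ visits $s$, where time $0$ counts. Let $f$ be the probability that a run from $t$ reaches $\top$ without visiting $s$. The strong Markov property gives $g_t=f+hg_s$.

The event $X_e=1$ is the disjoint union, over $j\geq0$, of the events that the run is in $s$ at time $j$, is in $t$ at time $j+1$, and avoids $s$ from time $j+1$ on. Therefore
\[
 \mathbb E[X_e]=V_{is}\,p_{st}\,(1-h)\qquad\text{and}\qquad \mathbb E[X_eY]=V_{is}\,p_{st}\,f .
\]
The claim follows from $f-(1-h)g_s=g_t-g_s$.
\end{proof}

Although $V_{is}$ can be unbounded on $C$, the lemma expresses $V_{is}p_{st}(g_t-g_s)$ as the mean of a random variable in $[-1,1]$. This is what allows us to handle cycles.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
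Since $\sum_t\partial_kp_{st}=0$, we have $r_s=\sum_t(\partial_kp_{st})(g_t-g_s)$. By~\eqref{eq:der}, $\partial_kg_i=\sum_sV_{is}r_s$. Lemma~\ref{lem:last} now gives
\begin{equation}\label{eq:key}
 w_k\,\partial_kg_i=\sum_{e\in E_k}(\partial_kp_e)\,\frac{w_k}{p_e}\,Z_e
\end{equation}
on $C$. We realize the right-hand side in three steps.
\begin{description}
\item[A pair for $Z_e$.] Let $e=(s,t)\in E_k$. Take states $(u,a)$, where $u$ is a state of $\M$ and $a\in\{0,1\}$. While $u$ is inner, the first component moves as in $\M$, with the same labels. Taking $e$ sets $a$ to $1$, taking any other transition out of $s$ sets $a$ to $0$, and all remaining transitions preserve $a$. Thus, when a run from $(i,0)$ first has a terminal in its first component, its second component is $X_e$. From there we continue as follows.
\begin{itemize}
\item From $(\top,0)$ and $(\bot,0)$, move to $\circ$. The bias is $0$.
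\item From $(\top,1)$, move to state $s$ of a fresh copy of $\M$ whose target leads to $\circ$ and whose other terminal leads to $\top$. The bias is $1-g_s$.
\item From $(\bot,1)$, move to state $s$ of a fresh copy of $\M$ whose target leads to $\bot$ and whose other terminal leads to $\circ$. The bias is $-g_s$.
\end{itemize}
In each case the bias is $X_e(Y-g_s)$, so $(i,0)$ has bias $Z_e$. A duplicate of this gadget, with the terminals of $\M'$ interchanged, has bias $-Z_e$.

\item[A pair for $(w_k/p_e)Z_e$.] The polynomial $w_k/p_e$ is a product of distinct nonconstant labels of $\M$. Precede each state of the pair for $Z_e$ by a test of each of these labels.

\item[The sum.] Apply Lemma~\ref{lem:comb} with the polynomials $\partial_kp_e$ and $K=\lceil\sum_{e\in E_k}|\partial_kp_e|_1\rceil$. Name the first resulting state $1$. By~\eqref{eq:key}, its bias is $w_k\,\partial_kg_i/K$.
\end{description}
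All valuations in $C$ are graph preserving for the resulting chain, and every state has a path to a terminal. The required identity holds on $C$, hence as an identity of rational functions.

It remains to bound the size. For each $e$, the first step uses eight copies of $\M$. The second step has size $O(|\M|)$, because $\reps{1-p}\le4\reps p$ for $p\neq0$. The third step adds $O(|\M|)$ transitions. Each of its constants has a denominator dividing $K$ times the product of all denominators in $\M$, and both factors have bitsize $O(|\M|)$. The total size is therefore $O(|\M|^2)$.

If $\M$ is a coin pMC, then $w_k=x_k(1-x_k)$ and all tests are tosses. Moreover, $|E_k|=2c$ and $\partial_kp_e=\pm1$, so $K=2c$. The third step then has size $O(c\log(2c))$, and the total is $O(c|\M|)$.
\end{proof}

The weight for coin pMCs is the smallest one that works for the whole class.

\begin{proposition}
Let $m\geq2$, $k\le m$, and $w\in\Q[\vec x]$. If $(\M,1,k)$ has a $w$-derivative pMC for every coin pMC $\M$ over $\vec x$, then $x_k(1-x_k)$ divides $w$.
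\end{proposition}
\begin{proof}
Write $x=x_k$, and let $y$ be another parameter. Suppose that $x$ does not divide $w$. Fix the remaining parameters in $(0,1)$ so that $w(0,y)$ is a nonzero polynomial in $y$. Let $a$ be its order of vanishing at $0$, and choose $j>a$. Then $w(y^j,y)$ also has order $a$.

Modify Example~\ref{ex:race} so that $j$ successive heads of $y$ are needed to reach $\bot$. Now $g_1=x/(x+y^j)$. Along $x=y^j$ we have $w\,\partial_kg_1=w(y^j,y)/(4y^j)$, which is unbounded as $y\to0$. This is a contradiction. Interchanging heads and tails of $x$ shows that $1-x$ divides $w$ as well.
\end{proof}

\subsection{Arbitrary chains via determinants}
Theorem~10 of~\cite{epr} does not assume that $\M$ is simple. In that generality, we can still replace quasi-polynomial by polynomial size. The loss in~\cite{epr} comes from converting a general circuit into an ABP. It can be avoided because $R$ is a single determinant.

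\begin{theorem}\label{thm:general}
Let $\M$ be any pMC. In polynomial time, we can compute an acyclic coin pMC $\M'$ and a positive integer $K$ with $D^2\,\partial_kg_i=K(2g'_1-1)$. If $\M$ is acyclic, then $\M'$ is an exact derivative pMC.
\end{theorem}
\begin{proof}
By~\eqref{eq:block} and Theorem~\ref{thm:mv}, we can construct an ABP for $R$ in polynomial time. In reverse topological order, we give each vertex $u$ a positive integer $K_u$ and a pair for $\sem u/K_u$. The sink gets the integer $1$ and the pair $(\top,\bot)$. Every other vertex satisfies
\[
 \sem u=\sum_{e=(u,u')}K_{u'}\ell(e)\cdot\frac{\sem{u'}}{K_{u'}},
\]
so Lemma~\ref{lem:comb} applies with $K_u=\max\{1,\lceil\sum_{e=(u,u')}K_{u'}|\ell(e)|_1\rceil\}$. The source provides the state $1$ and the integer $K$.

Let $\Lambda=1+\lceil\sum_e|\ell(e)|_1\rceil$, where the sum is over all edges. By induction, $K_u\le\Lambda^h$, where $h$ is the length of a longest path from $u$. Hence all numbers have polynomial bitsize. Finally, if $\M$ is acyclic, then $A$ is nilpotent and $D=1$.
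\end{proof}

\subsection{Exact chains with linearly many transitions}
Let $a$ be a positive integer. A simple pMC is \emph{$a$-progressive} if, at every valuation in $C$, each inner state $s$ moves into $\{1,\dots,s-1\}\cup\{\top,\bot\}$ with probability at least $1/a$.

After renumbering, acyclic simple pMCs are $1$-progressive. Discounted simple pMCs, which terminate with probability at least $1/a$ at each step, are $a$-progressive. The notion also covers a coin pMC restricted to a rational box $\prod_j[l_j,u_j]\subseteq C$ and rescaled to $C$. The rescaling follows each toss of $x_j$ by a constant choice with probability $u_j$ after heads and $l_j$ after tails. One then numbers the original states by distance to the terminals, with the two new states placed just before their toss, and takes $1/a$ to be at most every constant label.

\begin{theorem}\label{thm:linear}
Given $a$ and an $a$-progressive simple pMC $\M$, we can compute an exact derivative pMC with $O(|\M|)$ transitions, together with $\beta$ and $N$, in time polynomial in $|\M|$ and $\log a$. It is a coin pMC if $\M$ is one.
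\end{theorem}
\begin{proof}
We rescale~\eqref{eq:der} in the manner of Doob's $h$-transform. Put $T_s=\sum_{l=1}^sa^{n-l+1}$ for $0\le s\le n$. These numbers increase with $s$, so on $C$ every inner state $s$ satisfies
\begin{equation}\label{eq:drift}
 \sum_{t=1}^np_{st}T_t\le\tfrac1aT_{s-1}+\bigl(1-\tfrac1a\bigr)T_n
 =T_s-a^{n-s}+(a^{n-s}-1)=T_s-1 .
\end{equation}
Take two copies of $\M$. Let their targets lead to $\top$ and to $\bot$, respectively, and let their other terminals lead to $\circ$. This gives a pair for every $g_t$. Put $K=\lceil\sum_{s,t}|\partial_kp_{st}|_1\rceil$. For each inner $s$, Lemma~\ref{lem:comb} gives a state $s^*$ of bias $r_s/K$. So far we have used $O(|\M|)$ transitions.

For each inner $s$, add a state $\hat s$. It moves to $\hat t$ with probability $p_{st}T_t/T_s$ for each inner $t$, to $s^*$ with probability $1/(2T_s)$, and to $\circ$ otherwise. By~\eqref{eq:drift}, the last probability is at least $1/(2T_s)$ on $C$. The biases satisfy
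\[
 2KT_s\,b_{\hat s}=\sum_{t=1}^np_{st}\cdot2KT_t\,b_{\hat t}+r_s .
\]
Since~\eqref{eq:der} has a unique solution, $\partial_kg_i=2KT_i\,b_{\hat\imath}$. We take $\hat\imath$ as state $1$.

If $\M$ is a coin pMC and $s$ tosses $x_j$, then the distribution leaving $\hat s$ has the form $x_j\mu_1+(1-x_j)\mu_0$ for constant vectors $\mu_0,\mu_1$. By continuity, these are probability distributions. We can thus replace $\hat s$ by a toss followed by two states with constant labels.
\end{proof}

\section{Existence and size of exact derivative chains}
We now consider~\eqref{eq:exact} without a progress assumption, first for simple pMCs and then for coin pMCs.

\subsection{Simple chains}
\begin{theorem}\label{thm:exact}
A simple pMC $\M$ has an exact derivative pMC for $i$ and $k$ if and only if $\partial_kg_i$ is bounded on $C$. In time $|\M|^{O(m)}$, we can decide whether this holds and, if so, compute such a pMC together with $\beta$ and $N$.
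\end{theorem}
\begin{proof}
Boundedness is necessary because $0\le g'_1\le1$ on $C$. For the converse, expand $D^2$ and $R$ into monomials. Using their ABPs, this takes time $|\M|^{O(m)}$. The image of $C$ under $\partial_kg_i$ is
\[
 \{y\mid\exists\vec x\in C:\ yD(\vec x)^2=R(\vec x)\}.
\]
Clear denominators and apply Theorem~\ref{thm:qe}. The image is bounded exactly when the resulting formula is false for all large $|y|$, which can be read off the leading terms of its polynomials. In that case, the infimum and supremum of the image are roots of nonzero polynomials in the formula. Cauchy's root bound gives an integer $K>\sup_C|\partial_kg_i|$ of bitsize $|\M|^{O(m)}$.

Let state $1$ of $\M'$ have the labels
\[
 p'_{1\top}=\frac{KD^2+R}{4K},\qquad p'_{1\bot}=\frac{KD^2-R}{4K},\qquad p'_{11}=1-\frac{D^2}{2}.
\]
They sum to $1$. They are positive on $C$, because $|R|<KD^2$ and $0<D\le1$ there. The bias of state $1$ is $R/(KD^2)=\partial_kg_i/K$, and $|\M'|=|\M|^{O(m)}$.
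\end{proof}

In particular, bounded derivatives have exact chains of polynomial size when the number of parameters is fixed. The dependence on $m$ is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:lower}
For all $m,d\geq2$, there is a simple pMC $\M$ with $m$ parameters and size $O(md\log m)$ such that $\partial_mg_1$ is bounded on $C$, and every exact derivative pMC $\M'$ for $(\M,1,m)$ satisfies
\[
 |\M'|\geq\tfrac12d^{m-1}-1\qquad\text{and}\qquad\log N\geq2d^{m-1}-3 .
\]
\end{theorem}

For fixed $m$, the bound is $\Omega(|\M|^{m-1})$. For $d=2$, it is $2^{\Omega(|\M|/\log|\M|)}$. So even for bounded derivatives and labels of degree $4$, exact chains of quasi-polynomial size need not exist. To prove the theorem, we first show that a large $N$ forces a large chain.

\begin{lemma}\label{lem:denom}
Let $\M'$ be simple and let $\vec u,\vec v\in\{\frac14,\frac12\}^m$. Then $g'_1(\vec v)$ is a rational number with denominator at most $4^{|\M'|}$. Consequently, if $f=\beta+Ng'_1$ satisfies $0<|f(\vec u)-f(\vec v)|\le1$, then $N\le16^{|\M'|}$.
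\end{lemma}
\begin{proof}
For a nonzero label $p$, the denominator of $p(\vec v)$ is at most $4^{\deg p}(\coeff p)^{|\supp p|}\le4^{\reps p}$. Multiply row $s$ of the linear system for $\vec g'(\vec v)$ by the product $\Delta_s$ of the denominators of the probabilities leaving $s$. The system becomes integral. Its determinant is $D'(\vec v)\prod_s\Delta_s$, where $D'$ is the determinant~\eqref{eq:forest} for $\M'$. This is a positive integer of value at most $4^{|\M'|}$, so Cramer's rule gives the first claim. For the second, $g'_1(\vec u)$ and $g'_1(\vec v)$ are distinct, so they differ by at least $16^{-|\M'|}$. They also differ by at most $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the familiar device of repeated powering to obtain a positive polynomial with a tiny minimum; see~\cite{fgk} for its use against subtraction-free circuits. Write $y=x_m$ and
\[
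 q=\bigl(x_1-\tfrac12\bigr)^2+\sum_{j=1}^{m-2}\bigl(x_{j+1}-x_j^d\bigr)^2+x_{m-1}^{2d}.
\]
The summands cannot all vanish at once. Hence $0<q<m$ on the closed cube. Let state $1$ move to $\top$ with probability $y/(m+1)$, move to $\bot$ with probability $q/(m+1)$, and loop otherwise. This gives a simple pMC of the stated size, with
\[
 g_1=\frac y{y+q}\qquad\text{and}\qquad f:=\partial_mg_1=\frac q{(y+q)^2}.
\]
As $0<f\le1/q$, compactness shows that $f$ is bounded on $C$.

Suppose that $f=\beta+Ng'_1$. Consider the two valuations with $x_1=\dots=x_{m-1}=\frac12$ and $y\in\{\frac14,\frac12\}$. The values of $f$ there are distinct, and they lie in $(0,1]$ because $f\le1/(4y)$. Lemma~\ref{lem:denom} gives $N\le16^{|\M'|}$.

Next, take $x_j=2^{-d^{j-1}}$ for $j<m$, so that $q=2^{-2d^{m-1}}$, and take $y=q$. At this point of $C$ we have $f=2^{2d^{m-1}-2}\geq4$. Any two values of $f$ on $C$ differ by at most $N$. Hence $N\geq2^{2d^{m-1}-2}-1\geq2^{2d^{m-1}-3}$, and so $4|\M'|\geq2d^{m-1}-3$.
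\end{proof}

\subsection{Coin chains}
The chain of Theorem~\ref{thm:exact} has general polynomial labels, and these cannot always be replaced by tosses. With one parameter, finite automata simulate every rational function over $\Q$ from $(0,1)$ to $(0,1)$~\cite{mp}, but the multivariate analogue is false~\cite{pls}. For derivatives of coin pMCs, the positivity in~\eqref{eq:forest} removes the difficulty. We combine a Newton-polytope multiplier, in the spirit of Handelman~\cite{handelman}, with the block simulation of Mossel and Peres~\cite{mp}.

\begin{theorem}\label{thm:coin}
Let $\M$ be a coin pMC such that $\partial_kg_i$ is bounded on $C$. Then it has an exact derivative pMC that is a coin pMC of size $|\M|^{O(m)}$, with $\beta$ and $N$ of bitsize $|\M|^{O(1)}$.
\end{theorem}
\begin{proof}
Let $c_j$ be the number of states that toss $x_j$. By~\eqref{eq:forest}, $D$ is a nonnegative combination of products $\prod_jx_j^{\alpha_j}(1-x_j)^{c_j-\alpha_j}$. By~\eqref{eq:block}, $R$ has degree at most $2c_j$ in $x_j$. Substitute $x_j=z_j/(1+z_j)$ and put
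\[
 F=R\prod_j(1+z_j)^{2c_j},\qquad G=D^2\prod_j(1+z_j)^{2c_j}.
\]
These are polynomials in $\vec z$ whose coefficients have polynomial bitsize. The polynomial $G$ is nonzero and has nonnegative coefficients. The quotient $F/G=\partial_kg_i$ is bounded on $(0,\infty)^m$.

Let $\Pi=\conv(\supp G)\subseteq[0,2n]^m$. We claim that $\supp F\subseteq\Pi$. Otherwise, $\conv(\supp F\cup\supp G)$ has a vertex $\vec\alpha\in\supp F\setminus\Pi$. Choose a vector $\vec\omega$ whose inner product with the points of this polytope is maximized only at $\vec\alpha$. Along $z_j=\tau^{\omega_j}$, we get $|F/G|\to\infty$ as $\tau\to\infty$, a contradiction.

Let $U$ be the sum of $\vec z^{\vec\gamma}$ over all integer points $\vec\gamma$ of $m\Pi$. Write
\[
 UG=\sum_{\vec\eta}a_{\vec\eta}\vec z^{\vec\eta},\qquad UF=\sum_{\vec\eta}f_{\vec\eta}\vec z^{\vec\eta}.
\]
By the claim, both sums can be taken over the integer points $\vec\eta$ of $(m+1)\Pi$. Carath\'eodory's theorem writes each such point as $\sum_{j=0}^m\lambda_j\vec\alpha_j$, with $\vec\alpha_j\in\supp G$, $\lambda_j\geq0$, and $\sum_j\lambda_j=m+1$. Some $\lambda_j$ is at least $1$, and then $\vec\eta-\vec\alpha_j$ is an integer point of $m\Pi$. Therefore $a_{\vec\eta}\geq\mu$, where $\mu$ is the least positive coefficient of $G$. Also $|f_{\vec\eta}|\le|F|_1$. So the integer $K=1+\lceil|F|_1/\mu\rceil$, which has polynomial bitsize, satisfies $|f_{\vec\eta}|<Ka_{\vec\eta}$ for all these $\vec\eta$.

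Put $L=2n(m+1)$. State $1$ of $\M'$ selects $\vec\eta$ with probability $a_{\vec\eta}/|UG|_1$. The chain then tosses each $x_j$ in turn, requiring $\eta_j$ heads followed by $L-\eta_j$ tails. Any other outcome leads back to state $1$. All tosses succeed with probability $\vec z^{\vec\eta}\prod_j(1-x_j)^L$. In that case, the chain moves to $\top$ with probability $\frac12\bigl(1+f_{\vec\eta}/(Ka_{\vec\eta})\bigr)$ and to $\bot$ otherwise.

The successful round selects $\vec\eta$ with probability $a_{\vec\eta}\vec z^{\vec\eta}/(UG)$. Hence state $1$ has bias $UF/(KUG)=\partial_kg_i/K$. There are at most $(L+1)^m$ choices of $\vec\eta$, and each contributes polynomial size.
\end{proof}

Here $N$ stays small, so the argument of Theorem~\ref{thm:lower} does not apply. There is a complexity-theoretic obstacle instead.

\begin{theorem}\label{thm:hard}
It is coNP-hard to decide whether a coin pMC has an exact derivative pMC for given $i$ and $k$. Moreover, suppose that some polynomial in $|\M|$ bounds the size of a smallest exact derivative coin pMC, for all coin pMCs $\M$ and all $i,k$ for which one exists. Then $\mathrm{coNP}\subseteq\mathrm{MA}$, and the polynomial hierarchy collapses.
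\end{theorem}
\begin{proof}
Let $\varphi$ be a DNF formula over $x_1,\dots,x_{m-1}$ with $h\geq1$ terms, none of which repeats a variable. Read each term as a product of factors $x_j$ and $1-x_j$, and let $q$ be the average of these products. Write $y=x_m$.

We build a coin pMC $\M$ as in Example~\ref{ex:race}. With probability $\frac12$, state $1$ leads to a toss of $y$, where heads leads to $\top$. Otherwise, it selects a term uniformly and tosses its variables, moving to $\bot$ if the outcomes satisfy the term. Every failure leads back to $1$. Then $g_1=y/(y+q)$ and $\partial_mg_1=q/(y+q)^2$.

If $\varphi$ is a tautology, then $q\geq1/h$ at all vertices of the cube. Since $q$ is multi-affine, the same holds on $C$, and so $0<\partial_mg_1\le h$. If $\varphi$ is not a tautology, then $q$ tends to $0$ near a falsifying vertex. Taking $y=q$ shows that $\partial_mg_1$ is unbounded. Theorem~\ref{thm:exact} now gives coNP-hardness.

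Assume the polynomial bound. We give a Merlin--Arthur protocol for DNF tautology. Merlin sends a coin pMC $\M'$ and constants $\beta,N$, claiming that $\partial_mg_1=\beta+Ng'_1$. If $\varphi$ is not a tautology, every such claim is false. If it is one, Theorem~\ref{thm:coin} and the assumption provide a correct $\M'$ of polynomial size. Apply Lemma~\ref{lem:denom} at the valuations with $x_1=\dots=x_{m-1}=\frac12$ and $y\in\{\frac14,\frac12\}$. It shows that $N$ has polynomial bitsize, and evaluating the identity at one of them shows the same for $\beta$.

Arthur checks that $\M'$ is a coin pMC, which only requires inspecting its graph and labels. After multiplication by $D^2D'$, which is positive on $C$, the claim is a polynomial identity of degree at most $\delta=2|\M|+|\M'|$. Arthur draws each parameter uniformly from $\{j/(3\delta+1)\mid1\le j\le3\delta\}$ and evaluates both sides by solving linear systems. By the Schwartz--Zippel lemma, a false claim passes with probability at most $\frac13$. Thus $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy~\cite{bhz}.
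\end{proof}

\section{Conclusions}
Up to an explicit positive weight, a partial derivative of a value function of a simple pMC is represented by a pMC of quadratic size. This gives a polynomial-time reduction from monotonicity of simple pMCs to the NWR on the same parameters. Without the weight, a representation exists exactly when the derivative is bounded, and its worst-case size is polynomial for fixed $m$, with an exponent that grows linearly in $m$. Together, these results answer the question of~\cite{epr} in both its weighted and its exact form.

We do not know whether the quadratic bound of Theorem~\ref{thm:main} is optimal. Our superpolynomial lower bound for coin pMCs is conditional, and an unconditional one remains open.

\begin{thebibliography}{99}
\small
\bibitem{bpr} S.~Basu, R.~Pollack, M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{bhz} R.~Boppana, J.~H\aa stad, S.~Zachos. Does co-NP have short interactive proofs? \emph{Inf. Process. Lett.} 25, 1987.
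\bibitem{chaiken} S.~Chaiken. A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.
\bibitem{chonev} V.~Chonev. Reachability in augmented interval Markov chains. In \emph{RP}, 2019.
\bibitem{daws} C.~Daws. Symbolic and parametric model checking of discrete-time Markov chains. In \emph{ICTAC}, 2004.
\bibitem{epr23} K.~Engelen, G.\,A.~P\'erez, S.~Rao. Graph-based reductions for parametric and weighted MDPs. In \emph{ATVA}, 2023.
\bibitem{epr} K.~Engelen, G.\,A.~P\'erez, S.~Rao. Analyzing value functions of states in parametric Markov chains. arXiv:2504.17020, 2025.
\bibitem{fgk} S.~Fomin, D.~Grigoriev, G.~Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. \emph{Found. Comput. Math.} 16, 2016.
\bibitem{gall} A.~Gall, I.~Hasuo, T.~Seiller. Log-derivative trick for parametric Markov chains. arXiv:2610.36655, 2026.
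\bibitem{handelman} D.~Handelman. Positive polynomials and product type actions of compact groups. \emph{Mem. Amer. Math. Soc.} 320, 1985.
\bibitem{heck} L.~Heck, J.~Spel, S.~Junges, J.~Moerman, J.-P.~Katoen. Gradient-descent for randomized controllers under partial observability. In \emph{VMCAI}, 2022.
\bibitem{leroux} S.~Le~Roux, G.\,A.~P\'erez. The complexity of graph-based reductions for reachability in Markov decision processes. In \emph{FoSSaCS}, 2018.
\bibitem{mv} M.~Mahajan, V.~Vinay. Determinant: combinatorics, algorithms, and complexity. \emph{Chicago J. Theor. Comput. Sci.}, 1997.
\bibitem{mp} E.~Mossel, Y.~Peres. New coins from old: computing with unknown bias. \emph{Combinatorica} 25, 2005.
\bibitem{ocinneide} C.\,A.~O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.
\bibitem{pls} R.~Paes Leme, J.~Schneider. Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595, 2026.
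\bibitem{spel} J.~Spel, S.~Junges, J.-P.~Katoen. Are parametric Markov chains monotonic? In \emph{ATVA}, 2019.
\bibitem{thiede} E.~Thiede, B.~Van Koten, J.~Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431, 2014.
\bibitem{williams} R.\,J.~Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Mach. Learn.} 8, 1992.
\end{thebibliography}

\end{document}
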